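# A Sharp Smoothness Threshold for the Local Stability of Regular Feedback Nash Equilibria

Claude

*Autonomous unpublished manuscript*

*At a regular equilibrium of a deterministic dynamic game with coupled players, the closed-loop rate of convergence determines how smooth the policies must be for best-response iteration to be locally stable.*

**Key Words**—Game theory; dynamic games; feedback Nash equilibria; distributed algorithms; stability; determinacy.

**Abstract**—Best-response iteration over stationary feedback policies is studied for deterministic, discounted, discrete-time $N$-player games with nonlinear dynamics and nonquadratic costs. The equilibria considered are regular: they are smooth and interior, their stage games are nondegenerate, and the closed loop has a globally attracting steady state with spectral radius $\rho<1$. Let the data and the equilibrium lie in the class $\mathcal G_q$ of functions whose $k$th derivatives are bounded by $C^{k+1}k!\,q^{k(k-1)/2}$. If $q\rho<1$, local exponential stability in $\mathcal G_q$ is shown to be equivalent to a stagewise condition together with an eigenvalue condition. If $q\rho\ge1$ and an explicit coupling condition holds, the equilibrium is unstable, however weak the coupling. In analytic games, all regular equilibria below this threshold are analytic, and generically there are at most countably many. Above it they form continua, for scalar states and controls under further nondegeneracy conditions. The dynamic fish war is worked out on compact ranges of the stock.

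## 1. INTRODUCTION

ITERATED BEST RESPONSE is the basic distributed method for computing a Nash equilibrium, since each player needs only his own cost and the policies announced by the others. Li and Başar (1987) gave a contraction condition for its convergence in nonquadratic convex games on Hilbert spaces, and illustrated it on a static fish war. They proposed an extension to discrete-time dynamic games, noting that it would require suitable strategy spaces and a stagewise form of their condition.

For feedback policies, the choice of space is the main difficulty. A player's marginal cost depends on how the others will react to the next state, and hence on the *derivatives* of their policies. Every response therefore loses a derivative. The mechanism is visible in the operator $h\mapsto h'(\rho\,\cdot)$, whose $k$th power sends $h$ to $\rho^{k(k-1)/2}h^{(k)}(\rho^k\,\cdot)$. The contraction of the state competes with the growth of high derivatives.

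The closest earlier work is that of Judd (2004). For a scalar growth model with a small amount of hyperbolic discounting, he applied the implicit function theorem in a space of functions with bounds on all derivatives. The idea that a contracting closed loop can offset the loss appears there. Multiplicity of feedback equilibria was found by Tsutsui and Mino (1990) in continuous time, and by Krusell and Smith (2003) with discontinuous policies. Maliar and Maliar (2016) attribute the nonconvergence of numerical methods to a continuum of smooth solutions. Recent studies of best-response maps in linear-quadratic games (Chu *et al.*, 2026; Velasevic *et al.*, 2026) use linear or affine policies, for which the loss is not seen. Generic determinacy is known for finite state spaces (Doraszelski and Escobar, 2010). Nonuniqueness for linear equations built from the model operator goes back to Kato and McLeod (1971), and growth of order $q^{k^2/2}$ is familiar from $q$-difference equations (Bézivin, 1992).

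This paper determines the exact smoothness threshold for the nonlinear iteration at a regular equilibrium (Definition 2.1). The state dimension and the number of players are arbitrary, and neither the coupling nor the discount factors need be small. Below the threshold, a necessary and sufficient condition for local stability is obtained. At and above it, stability is impossible under a coupling condition. For analytic games the threshold also constrains the equilibria themselves: a regular equilibrium is either analytic or has derivatives growing at least at the threshold rate.

Section 2 introduces the game and the policy spaces. Sections 3 and 4 treat stability and instability, and Section 5 treats analyticity and determinacy. Section 6 applies the results to linear-quadratic games and the fish war, and Section 7 concludes.

## 2. PROBLEM FORMULATION

Let $X\subset\mathbb R^n$ be compact and convex with nonempty interior. There are $N\ge2$ players, with controls $u=(u_1,\dots,u_N)\in U=\prod_i\mathbb R^{m_i}$. The dynamics and costs are
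$$x_{t+1}=f(x_t,u_t),\qquad J^i=\sum_{t\ge0}\beta_i^t g_i(x_t,u_t),\qquad 0\le\beta_i<1 .$$
The *data* $f,g_i$ are continuous on a compact set $\mathcal D\subset X\times U$. A pair $(x,u)$ is *admissible* if it lies in $\mathcal D$ and $f(x,u)\in X$.

A policy $\gamma_i:X\to\mathbb R^{m_i}$ is a *best response* to $\gamma_{-i}$ if, from every initial state, it is admissible and minimizes $J^i$ over all admissible control sequences of player $i$. A profile of mutual best responses is a *feedback Nash equilibrium*. The algorithm is the sequential scheme of Li and Başar (1987):
$$\gamma_i^{k+1}=\text{best response to }(\gamma_1^{k+1},\dots,\gamma_{i-1}^{k+1},\gamma_{i+1}^k,\dots,\gamma_N^k).\tag{2.1}$$

For an equilibrium $\gamma^*$, put
$$F=f(\cdot,\gamma^*),\qquad V_i^*=\sum_{t\ge0}\beta_i^t\,g_i(\cdot,\gamma^*)\circ F^t,\qquad Q_i=g_i+\beta_iV_i^*\circ f .$$
Evaluating at $(x,\gamma^*(x))$, let
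$$B_i=\partial_{u_i}f,\qquad e_{ij}=\partial_{u_j}Q_i,\qquad H_{ij}=\partial_{u_j}\nabla_{u_i}Q_i,$$
and write $E=(e_{ij})$ and $H=(H_{ij})$.

*Definition 2.1.* The equilibrium $\gamma^*$ is *regular* if the following hold.

- (R1) $\gamma^*$ is $C^\infty$, its graph is interior to $\mathcal D$ relative to $X\times U$, and $F(X)\subset\operatorname{int}X$. The data are $C^\infty$ on an open set $O$ containing the graph.
- (R2) All orbits of $F$ converge to one point $\bar x$, and $\Lambda=DF(\bar x)$ has spectral radius $\rho<1$.
- (R3) For all $x$ and $i$, $\gamma_i^*(x)$ is the only admissible minimizer of $Q_i(x,\cdot,\gamma_{-i}^*(x))$, $H_{ii}(x)$ is positive definite, and $H(x)$ is nonsingular. □

Smoothness of $V^*$ follows from (R1) and (R2), as shown after Lemma 3.1. Note that $e_{ii}=0$.

The policy spaces are constructed next. Fix $q\ge1$ and $\rho<\lambda_0<\lambda<1$. If $q\rho<1$, choose $\lambda$ with $q\lambda<1$ and fix $\theta\in(q\lambda,1)$. By (R2) and compactness,
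$$|v|_x=\sum_{t\ge0}\lambda_0^{-t}|DF^t(x)v|$$
is a continuous family of norms, with
$$|v|\le|v|_x\le C_*|v|,\qquad |DF(x)v|_{F(x)}\le\lambda_0|v|_x .$$
For smooth $h$ on $X$, let $a_k(h)=\sup_x\|D^kh(x)\|/k!$, where the arguments of $D^kh(x)$ are measured by $|\cdot|_x$. Define
$$\|h\|_r=\sum_{k\ge0}a_k(h)\mu_kr^k,\qquad \mu_k=q^{-k(k-1)/2}.\tag{2.2}$$
Let $\mathcal B_r$ be the corresponding Banach space, and let $\mathcal G_q=\bigcup_{r>0}\mathcal B_r$. Thus $h\in\mathcal G_q$ means
$$\sup\|D^kh\|\le C^{k+1}k!\,q^{k(k-1)/2}\quad\text{for some }C\text{ and all }k .$$
The same bound defines the class on $O$. The class $\mathcal G_1$ consists of the analytic functions. For $q>1$, $\mathcal G_q$ contains every Gevrey class, and hence contains cutoff functions.

*Definition 2.2.* The equilibrium is *stable in $\mathcal G_q$* if, for every sufficiently small $r$, there are $\delta,C>0$ and $\kappa<1$ such that $\|\gamma^0-\gamma^*\|_r\le\delta$ implies that (2.1) is uniquely defined and
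$$\|\gamma^k-\gamma^*\|_r\le C\kappa^k\|\gamma^0-\gamma^*\|_r .\qquad\square$$

The Bellman equations and first-order conditions are
$$V_i-g_i(\cdot,\gamma)-\beta_iV_i\circ f(\cdot,\gamma)=0,\qquad \nabla_{u_i}(g_i+\beta_iV_i\circ f)(\cdot,\gamma)=0.\tag{2.3}$$
Write them as $\Phi(Y)=0$, with $Y=(\gamma,V)$. Their formal linearization at $Y^*$, in the direction $y=(h,w)$, is
$$w_i-\sum_je_{ij}h_j-\beta_iw_i\circ F=0,\qquad \sum_jH_{ij}h_j+\beta_iB_i^\top(\nabla w_i)\circ F=0.\tag{2.4}$$
Write this as $Ay=0$. Given $h_{-i}$, the $i$th pair of equations determines $w_i$ and then $h_i$. Let $T$ be the operator that updates $h_1,\dots,h_N$ successively in this way.

Deleting the terms in $\nabla w_i$ reduces $T$ to multiplication by
$$M(x)=-H_{\rm low}(x)^{-1}H_{\rm up}(x).$$
Here $H_{\rm low}$ is the block lower triangle of $H$, including the diagonal, and $H_{\rm up}=H-H_{\rm low}$.

## 3. STABILITY BELOW THE THRESHOLD

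**Theorem 1.** Let $\gamma^*$ be regular, let $\gamma^*$ and the data be of class $\mathcal G_q$, and let $q\rho<1$. Then $\gamma^*$ is stable in $\mathcal G_q$ if and only if

- (S1) $M(x)$ has spectral radius less than 1 for every $x\in X$; and
- (S2) $Th=zh$ has no nonzero complex solution $h\in\mathcal G_q$ with $|z|\ge1$. □

*Remark 3.1.* For two players, the nonzero eigenvalues of $M$ are those of $H_{11}^{-1}H_{12}H_{22}^{-1}H_{21}$. Thus (S1) is the spectral form of the Li–Başar condition, applied to the static game with costs $Q_i(x,\cdot)$. Condition (S2) accounts for the interaction between stages. It follows from (S1) when $E=0$, as in teams and two-player zero-sum games with a common discount factor. □

Fix $R>0$. Another game on $X$ and $\mathcal D$ is *within $\varepsilon$* of the given one if the discount factors, and the data on $\mathcal D$, differ by at most $\varepsilon$, and the difference $\Delta$ of the data satisfies $\sum_k\mu_kR^k\sup_O\|D^k\Delta\|/k!\le\varepsilon$.

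**Corollary 1.** Assume the hypotheses of Theorem 1, (S1) and (S2). For small $r$ there are $\delta,\varepsilon_0>0$ such that every game within $\varepsilon\le\varepsilon_0$ has exactly one equilibrium in the ball $\|\gamma-\gamma^*\|_r\le\delta$. Its distance from $\gamma^*$ is $O(\varepsilon)$. From every point of the ball, (2.1) converges to it geometrically in $\mathcal B_{r/q}$. Convergence is retained under inaccurate search if the errors have $\mathcal B_r$ norms that are at most $\varepsilon_0$ and tend to zero. □

Three lemmas are needed. Let $[h]_s$ and $\langle h\rangle_s$ be the parts of the series $\|h\|_s$ with $k\ge1$ and $k\ge2$, respectively. For smooth $G:X\to X$, put
$$\ell_s(G)=s\sup_{x,\,v\ne0}\frac{|DG(x)v|_{G(x)}}{|v|_x}+C_*\langle G\rangle_s .$$

*Lemma 3.1.*

(i) $\|hh'\|_s\le\|h\|_s\|h'\|_s$, and $\|Dh\|_t\le C_{s,t}\|h\|_s$ if $qt<s$. For $t<s$, closed balls of $\mathcal B_s$ are compact in $\mathcal B_t$.

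(ii) $[W\circ G]_s\le[W]_{\ell_s(G)}$.

(iii) If $\varphi$ is smooth near the range of $Z$, then
$$[\varphi(Z)]_s\le\sum_{l\ge1}\mu_l\frac{\sup\|D^l\varphi\|}{l!}[Z]_s^l .$$
For $\varphi$ of class $\mathcal G_q$ and small $[Z]_s$,
$$[\varphi(Z)]_s\le C[Z]_s,\qquad \langle\varphi(Z)\rangle_s\le C\langle Z\rangle_s+C[Z]_s^2 .$$

(iv) Let $q\lambda<1$ and $\ell_s(F)<\lambda s$. As $G\to F$ in $\mathcal B_s$, the operator $w\mapsto(w\circ G,Dw\circ G)$ on $\mathcal B_s$ converges in norm to the corresponding operator for $F$.

The product estimate, (ii) and (iii) remain valid when all series are truncated at order $d$, which is indicated by a superscript $(d)$. They also remain valid, for analytic $\varphi$, when $\mu$ is replaced by a positive log-concave sequence $\nu$ with $\nu_0=\nu_1=1$. The constants do not depend on $d$ or $\nu$.

*Proof.* Log-concavity gives $\nu_{j+k}\le\nu_j\nu_k$, and also $\nu_{j+k-1}\le\nu_j\nu_k$ for $j,k\ge1$. Repeated use of the latter gives
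$$\nu_{k_1+\dots+k_l}\le\nu_l\,\nu_{k_1}\cdots\nu_{k_l}\qquad(k_j\ge1).$$
The formulas of Leibniz and Faà di Bruno now give the product estimate, (ii) and (iii), coefficient by coefficient. The derivative bound follows from $a_k(Dh)\le C(k+1)a_{k+1}(h)$ and $\mu_k=q^k\mu_{k+1}$. Compactness follows from the Arzelà–Ascoli theorem and Fatou's lemma.

For (iv), let $G_j\to F$ and $\|w_j\|_s\le1$, and put $W_j=(w_j,Dw_j)$. Then $a_l(W_j)\mu_l\le C(l+1)(q/s)^l$. Along a sufficiently fast subsequence, the order-$k$ terms of $\ell_s(F)$ and of all $\ell_s(G_j)$ are bounded by numbers $b_k$ with $\sum b_k\le\lambda s$. The terms of $\|W_j\circ G_j-W_j\circ F\|_s$ are then dominated by the Taylor coefficients in $\tau$ of
$$2C\sum_l(l+1)(q/s)^l\Big(\sum_kb_k\tau^k\Big)^l,$$
which are summable. Each term tends to zero, because $W_j$ is bounded and $G_j\to F$ in every $C^k$ norm. Dominated convergence proves (iv). □

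If $\gamma^*$ and the data are in $\mathcal G_q$, then $\ell_s(F)\le\lambda_0s+O(s^2)<\lambda s$ for small $s$. Composition with $F$ then has norm at most 1 on $\mathcal B_s$. Hence $V^*$, $E$, $H$, $B_i$ and $M$ belong to $\mathcal G_q$. The truncated estimates show likewise that a smooth profile near $\gamma^*$ in $C^1$ has smooth cost functions. When $q\rho<1$, (i) and (ii) also give, for small $s$,
$$w\mapsto(w\circ F,Dw\circ F)\ \text{ is bounded from }\mathcal B_{\theta s}\text{ to }\mathcal B_s .\tag{3.1}$$
Consequently, *$T-M$ is compact on $\mathcal B_s$.*

*Lemma 3.2.* Let $\gamma$ be close to $\gamma^*$ in $C^0$, let $V_i$ be close to $V_i^*$ in $C^2$, and let $\varepsilon$ be small. If the $i$th pair of equations (2.3) holds in a game within $\varepsilon$, then $\gamma_i$ is the unique best response to $\gamma_{-i}$ in that game.

*Proof.* For some fixed $b>0$, all pairs with $|u-\gamma^*(x)|\le b$ are admissible, and $g_i+\beta_iV_i\circ f$ is strictly convex in $u_i$ there. So $\gamma_i(x)$ is the only minimizer in this region.

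Suppose that an admissible control outside the region did as well, for a sequence of perturbations tending to zero. By compactness of $\mathcal D$ and $X$, a limit point would contradict (R3). Thus the bounded function $V_i$ solves the Bellman equation with unique minimizer $\gamma_i(x)$. Summing the Bellman inequality along trajectories proves the claim. □

*Lemma 3.3.* Under the hypotheses of Theorem 1, let $r$ be small. For a game within $\varepsilon$, put $\Gamma(y)=\Phi(Y^*+y)-Ay$, where $A$ belongs to the unperturbed game. For every $\eta>0$,
$$\|\Gamma(y)\|_r\le\eta\|y\|_r+C\varepsilon,\qquad \|\Gamma(y)-\Gamma(y')\|_{r/q}\le\eta\|y-y'\|_{r/q},$$
provided that $\varepsilon$, $\|y\|_r$ and $\|y'\|_r$ are small enough.

*Proof.* Consider either $s=r$ with $y'=0$, or $s=r/q$. By Lemma 3.1(iii) and the integral mean value formula, the data and their first two derivatives, evaluated at $(\cdot,\gamma)$, converge in $\mathcal B_r$ to their reference values. In particular, $G=f(\cdot,\gamma)\to F$.

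Pass from $y=(h,w)$ to $y'=(h',w')$ by changing $w$ first. Since $\Phi$ is affine in $V$, Lemma 3.1(iv) shows that this changes $\Gamma$ by $o(1)\|w-w'\|_s$.

Changing $h$ next changes $\Phi$ by an averaged Jacobian matrix times $h-h'$. The Jacobian is a polynomial in derivatives of the data and in $D^j(V^*+w')\circ G$, $j=1,2$, taken along the segment. The terms $D^jV^*\circ G$ converge by the mean value formula, since $D^3V^*\in\mathcal B_r$ for small $r$. In the first case $w'=0$. In the second, $q^2\lambda s<r$, so
$$\|D^jw'\circ G\|_s\le\|D^jw'\|_{\lambda s}\le C\|w'\|_r .$$
The Jacobian therefore converges in $\mathcal B_s$ to its reference value. Finally, $\|\Gamma(0)\|_r\le C\varepsilon$ by Lemma 3.1 and the mean value formula. □

*Proof of Theorem 1 and Corollary 1.* The part of $A$ acting on player $i$'s unknowns in his own equations is
$$(h_i,w_i)\mapsto(w_i-\beta_iw_i\circ F,\ H_{ii}h_i+\beta_iB_i^\top\nabla w_i\circ F).$$
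It is triangular and invertible on $\mathcal B_r$ and $\mathcal B_{r/q}$. Applying its inverse turns player $i$'s equations (2.3) into a fixed point problem.

By Lemma 3.3, the resulting map preserves a ball of $\mathcal B_r$ of radius $C(\|h_{-i}\|_r+\varepsilon)$. It is a contraction in the norm of $\mathcal B_{r/q}$, in which that ball is complete. By Lemma 3.2, the fixed point gives the unique best response. Its difference from the linearized response obeys estimates of the form in Lemma 3.3.

Write one round of (2.1) as $\gamma^*+h\mapsto\gamma^*+\mathcal R(h)$. Composing the $N$ responses gives, for any $\eta>0$ and small $\varepsilon,\|h\|_r,\|h'\|_r$,
$$\|\mathcal R(h)-Th\|_r\le\eta\|h\|_r+C\varepsilon,\tag{3.2}$$
$$\|\mathcal R(h)-\mathcal R(h')-T(h-h')\|_{r/q}\le\eta\|h-h'\|_{r/q}.\tag{3.3}$$

*Sufficiency.* By (S1) and compactness, $\sup_x\|M(x)^j\|<1$ for some $j$. Hence $\|M^j\|_s<1$ for small $s$. For $|z|\ge1$, the operator $z-T$ is therefore a compact perturbation of an invertible operator. It is injective by (S2), and so invertible.

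Thus $T$ has spectral radius below some $\kappa<1$ on both $\mathcal B_r$ and $\mathcal B_{r/q}$. In the equivalent norms $\sum_k\kappa^{-k}\|T^kh\|_s$, it has norm at most $\kappa$. With $\varepsilon=0$, (3.2) now gives stability.

For small $\varepsilon$, (3.2) gives an invariant ball, and (3.3) makes the iterates geometrically Cauchy in $\mathcal B_{r/q}$. Their limit retains the $\mathcal B_r$ bound, and by (3.3) it is the unique nearby fixed point. Starting from $h=0$ shows that it is $O(\varepsilon)$. Search errors add $O(\varepsilon_0)$ to (3.2), and a term tending to zero to the contraction inequality. This proves Corollary 1.

*Necessity.* Stability and (3.2) give $\|T^k\|\le C\kappa^k$ on $\mathcal B_r$ for each small $r$. This implies (S2). It also implies that $z-M$ is Fredholm of index zero for $|z|\ge1$. Its kernel is closed under multiplication by scalar polynomials, so, being finite dimensional, it is zero. Hence $(z-M)h=v$ is solvable for every constant vector $v$. Every matrix $z-M(x)$ is therefore onto, which is (S1). □

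## 4. INSTABILITY AT AND ABOVE THE THRESHOLD

*Definition 4.1.* The players are *coupled* if there is a complex vector $\xi$ with $\Lambda^\top\xi=\zeta\xi$ and $|\zeta|=\rho$ such that, at $\bar x$,
$$\beta_j\,e_{j+1,j}\,H_{jj}^{-1}B_j^\top\xi\ne0\qquad\text{for all }j\pmod N.\qquad\square$$

In words, each player's response to the value of a slowest mode affects the cost of the next player to move.

**Theorem 2.** Let $\gamma^*$ be regular, let the players be coupled, and let $q\rho\ge1$. Then $\gamma^*$ is not stable in $\mathcal G_q$. More precisely, there are $\delta>0$ and trigonometric polynomials $h^{(k)}$, with $\|h^{(k)}\|_r\to0$ for every $r$, such that no sequence (2.1) of smooth best responses starting from $\gamma^*+h^{(k)}$ remains within $\delta$ of $\gamma^*$ in $C^2$. □

*Remark 4.1.* For coupled players, with $\gamma^*$ and the data in $\mathcal G_q$, stability is therefore equivalent to the three conditions $q\rho<1$, (S1) and (S2). In the $C^\infty$ topology the equilibrium is always unstable. □

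*Proof of Theorem 2.* Take $\bar x=0$. The proof follows the lowest-order Taylor term through the nonlinear iteration.

*Step 1: one response.* Let $\gamma=\gamma^*+h$ be smooth, with $\|h\|_{C^2}\le\delta$, and let $\gamma_i$ be a best response to $\gamma_{-i}$. Suppose that $h_{-i}=O(|x|^l)$ with $l\ge3$, and let $P_j$ be the degree-$l$ part of $h_j$. It is claimed that, for $\delta$ small independently of $l$,
$$h_i(x)=-\beta_iH_{ii}^{-1}B_i^\top(\nabla W)(\Lambda x)+O(|x|^l).\tag{4.1}$$
Here $W$ is the homogeneous polynomial of degree $l$ solving $W-\beta_iW\circ\Lambda=\sum_{j\ne i}e_{ij}P_j$, and all coefficients are evaluated at 0.

Let $w=V_i-V_i^*$, where $V_i$ is the cost under $\gamma$. This function is smooth. If player $i$ uses $\gamma_i^*+\tilde h$ against $\gamma_{-i}$, his cost minus $V_i^*(x_0)$ equals $\sum_t\beta_i^t\Delta(x_t)$, where
$$\Delta=Q_i(\cdot,\gamma_i^*+\tilde h,\gamma_{-i})-V_i^* .$$
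For small $\tilde h$, (R3) gives $\Delta\ge c|\tilde h|^2-C|h_{-i}|$. For $\tilde h=0$, also $\Delta\le C|h_{-i}|$.

The closed loops for $\tilde h=0$ and $\tilde h=h_i$ are $\lambda$-contractions in the path metric $d_X$ induced by $|\cdot|_x$. The first fixes 0, so optimality gives $w(x)\le C_h|x|^l$. Along the trajectory of the second from $x_0=0$,
$$d_X(x_{t+1},0)\le\lambda\,d_X(x_t,0)+C|h_i(x_t)| .$$
Young's convolution inequality yields $\sum\beta_i^t|x_t|^2\le C\sum\beta_i^t|h_i(x_t)|^2$. Since $|h_{-i}(x)|\le C\delta|x|^2$,
$$0\ge w(0)\ge(c-C\delta)\sum_t\beta_i^t|h_i(x_t)|^2 .$$
For small $\delta$ this forces $h_i(0)=0$. The second closed loop $G$ therefore also fixes 0, and the lower bound on $\Delta$ gives $w\ge-C_h|x|^l$.

Thus $\nabla w=O(|x|^{l-1})$. The first-order condition
$$\nabla_{u_i}Q_i(\cdot,\gamma)+\beta_i\,\partial_{u_i}f(\cdot,\gamma)^\top\nabla w\circ G=0\tag{4.2}$$
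and positivity of $H_{ii}$ give $h_i=O(|x|^{l-1})$. Hence $G(x)=\Lambda x+O(|x|^2)$ and
$$w-\beta_iw\circ G=\sum_{j\ne i}e_{ij}h_j+O(|x|^{2l-2}).$$
As $2l-2>l$, the degree-$l$ part of $w$ is $W$. Substitution in (4.2) proves (4.1).

*Step 2: successive responses.* Perturb only player $N$'s initial policy, by a function vanishing to order $k$, and suppose that the iterates stay within $\delta$. Each response lowers the order by one. At each move, only the previous mover contributes a term of the current lowest order.

Put $v_j=H_{jj}^{-1}B_j^\top\xi$. The complexification of the linear map (4.1) between leading terms is given on powers of $\xi^\top x$ by
$$v_{i-1}(\xi^\top x)^l\ \longmapsto\ -\frac{\beta_i\,l\,\zeta^{l-1}\,e_{i,i-1}v_{i-1}}{1-\beta_i\zeta^l}\;v_i(\xi^\top x)^{l-1}.$$
By Definition 4.1, the multiplier has modulus at least $c\,l\rho^{l-1}$. After $k-2$ responses, one of the real and imaginary parts of $v_N(\xi^\top x)^k$ is therefore sent to a quadratic term of size at least $c^kk!\,\rho^{k(k-1)/2}$. Call that part $P$.

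*Step 3: the initial perturbation.* Let $p=1/\rho\le q$ and $\tau=p^k$, and take
$$h_N^{(k)}(x)=(k!)^{-1/2}p^{-k(k+1)/2}P(\sin\tau x_1,\dots,\sin\tau x_n).$$
Its leading term is $(k!)^{-1/2}p^{k(k-1)/2}P(x)$. The quadratic term in Step 2 then has size at least $c^k\sqrt{k!}$. For large $k$ this contradicts the $C^2$ bound.

Expanding the sines in exponentials gives
$$a_l(h^{(k)})\le(k!)^{-1/2}p^{-k(k+1)/2}C^k(k\tau)^l/l! .$$
Also $\tau^l\mu_l\le p^{kl-l(l-1)/2}\le p^{k(k+1)/2}$. Hence $\|h^{(k)}\|_r\le C^ke^{kr}/\sqrt{k!}\to0$. □

*Remark 4.2.* Relaxation does not remove the instability. If each player moves a fixed positive fraction of the way to his best response, the multipliers in Step 2 change by a constant factor, and the proof applies with a smaller $\delta$. □

## 5. ANALYTICITY AND DETERMINACY OF EQUILIBRIA

In this section the data are analytic near every point of the relative interior of $\mathcal D$. A regular equilibrium is *below the threshold* if it belongs to $\mathcal G_q$ for some $q$ with $q\rho<1$, where $\rho$ is its own closed-loop rate.

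Fix $R_0>\max_X|x|$. Let $\mathcal C$ be the Banach space of $\mathbb R^N$-valued power series $c=\sum_\alpha c_\alpha x^\alpha$ with $\sum|c_\alpha|R_0^{|\alpha|}<\infty$.

**Theorem 3.** (i) Every regular equilibrium below the threshold is analytic. Thus every nonanalytic regular equilibrium satisfies
$$\limsup_{k\to\infty}\ \big(\sup_X\|D^k\gamma^*\|\big)^{2/k^2}\ge1/\rho .$$

(ii) For $c$ in a residual subset of $\mathcal C$, the game with stage costs $g_i(x,u)+c_i(x)$ has at most countably many regular equilibria below the threshold. Each is isolated among equilibria in every norm (2.2) with $q\rho<1$. □

The next result shows that the rate $1/\rho$ cannot be increased.

**Theorem 4.** Let the state and the controls be scalar, and let $\gamma^*$ be an analytic regular equilibrium. Suppose that $F'$, each $\beta_iB_i$, and $\det E$ vanish nowhere on $X$. If $q\rho>1$, there are distinct regular equilibria $\gamma^{(\tau)}$, for $\tau$ in an interval about 0, which are nonanalytic for $\tau\ne0$ and satisfy $\|\gamma^{(\tau)}-\gamma^*\|_r\to0$ as $\tau\to0$, for every $r$. □

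Write $JY=(Y,DY,D^2Y)$.

*Lemma 5.1.* Let $q\rho<1$ and $Y\in\mathcal G_q$. Suppose that
$$F=\varphi(x,Y),\qquad DY=\mathcal A(x,Y,(JY)\circ F),\tag{5.1}$$
where $\varphi$ and $\mathcal A$ are analytic near the compact sets on which they are evaluated. Then $Y$ is analytic.

*Proof.* A small $\eta$, a small $s\le1$ and a large integer $m$ will be chosen, in that order. For $j\ge0$ define weights
$$\nu_k^j=\mu_k\quad(k\le m),\qquad \nu_k^j=\min\{\mu_mq^{-m(k-m)},\ \theta^{-j(k-m)}\mu_k\}\quad(k>m).$$
They are log-concave and satisfy
$$\nu^0=\mu,\qquad \nu_k^j\le q^k\nu_{k+1}^j,\qquad \nu_k^{j+1}\le\theta^{-k}\nu_k^j .$$

It will be shown that $[DY]_s\le\eta$ for each of these weights. For $j=0$ this holds when $s$ is small. Assume it for $\nu^j$. For $k>m$,
$$a_k(JY)\le C(k+1)\sum_{l=k-1}^{k+1}a_l(DY)\le\frac{C(k+1)q^k}{\nu_k^j\,s^{k+1}} .$$
From now on use the weights $\nu^{j+1}$. The terms of $[JY]_{\lambda s}$ with $k\le m$ sum to at most $Cs$, independently of $m$, because $JY\in\mathcal G_q$. Therefore
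$$[JY]_{\lambda s}\le Cs+\frac Cs\sum_{k>m}(k+1)(q\lambda/\theta)^k\le C_0s\tag{5.2}$$
once $m$ is large. The constant $C_0$ is independent of $s$, $m$ and $j$, and the choice of $m$ is independent of $j$.

Now use induction on the truncation order. Suppose that $[DY]_s^{(d-1)}\le\eta$, which is trivial for $d=1$. Then $\langle Y\rangle_s^{(d)}\le C\eta s$ and $[Y]_s^{(d)}\le Cs$. Lemma 3.1(iii) gives
$$\ell_s^{(d)}(F)\le(\lambda_0+C\eta+Cs)s\le\lambda s .$$
By (5.2) and Lemma 3.1(ii), $[(JY)\circ F]_s^{(d)}\le C_0s$. Equation (5.1) then gives $[DY]_s^{(d)}\le Cs\le\eta$. This completes both inductions.

Letting $j\to\infty$ yields $a_k(DY)\le C'(q^m/s)^k$, so $Y$ is analytic. □

*Proof of Theorem 3.* (i) As shown in Section 3, $Y^*\in\mathcal G_q$. Differentiate (2.3). Since $H$ is nonsingular, the differentiated first-order conditions express $D\gamma^*$ analytically in terms of $x$, $\gamma^*$, $DV^*\circ F$ and $D^2V^*\circ F$. The differentiated Bellman equations then do the same for $DV^*$. Lemma 5.1 applies.

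(ii) Let $\mathcal S_j$ be the set of pairs $(c,Y)$ such that $Y$ corresponds to a regular equilibrium of the game $c$, with Euclidean bounds $\sup\|D^kY\|/k!\le j^{k+1}$ for all $k$. By (i), these sets contain all the equilibria in question. Give $\mathcal S_j$ the separable metric of $\mathcal C\times C^0$. On $\mathcal S_j$, convergence in this metric implies convergence in $\mathcal B_r$ for $q=1$ and $r<1/j$.

Fix a point of $\mathcal S_j$, and use its norms with $q=1$ and small $r$. For $G$ near $F$, every map $V\mapsto D^kV\circ G$ is now bounded on $\mathcal B_r$. Taylor's formula shows that $\Phi$ is $C^1$ near the point, as a map from $\mathcal C\times\mathcal B_r$ to $\mathcal B_r$. Throughout a neighborhood,
$$D_Y\Phi=A_0(I-S),\qquad A_0(h,w)=(w-Eh,Hh),$$
with coefficients evaluated at $Y$. The multiplication operator $A_0$ is invertible. As in (3.1), $S$ maps $\mathcal B_{\theta s}$ boundedly into $\mathcal B_s$ for all $s\le r$. Thus $D_Y\Phi$ is Fredholm of index zero. By iteration, every analytic solution of $y=Sy$ lies in $\mathcal B_r$.

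The full derivative of $\Phi$ is onto. Its range is closed, so it suffices to consider a continuous functional $\omega$ that annihilates it. Since $\omega A_0=\omega A_0S^k$, the functional $\omega$ is continuous in every norm $\|\cdot\|_{\theta^kr}$. Each element of $\mathcal B_r$ extends holomorphically to a convex complex neighborhood of $X$, and is therefore a limit of polynomials in one of these norms. As $\omega$ annihilates $(c,0)$ for polynomial $c$, it does so for all $c\in\mathcal B_r$. It also annihilates $(-Eh,Hh)$ for all $h$. Hence $\omega=0$.

The zero set of $\Phi$ is thus locally a $C^1$ manifold. Its projection onto $\mathcal C$ is Fredholm of index zero, and is regular exactly where $D_Y\Phi$ is invertible. For a $C^1$ Fredholm map of index zero, every point has a neighborhood whose critical values are nowhere dense (Smale, 1965). Countably many such neighborhoods cover all the sets $\mathcal S_j$.

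For $c$ outside the union of these critical values, every section of $\mathcal S_j$ is discrete, and hence countable. Moreover, at each equilibrium below the threshold, (2.4) has no nonzero analytic solution. Lemma 5.1, applied to the derivative of $y=Sy$, then excludes nonzero solutions in $\mathcal G_q$ for $q\rho<1$.

So $I-T$ is injective on $\mathcal B_r$ for such $q$ and small $r$. It is a compact perturbation of $I-M=H_{\rm low}^{-1}H$, and is therefore invertible. By (3.2), the equilibrium is isolated. Isolation for larger $r$ follows because the norms increase with $r$. □

*Proof of Theorem 4.* The equations are solved for the derivative of the value at the *next* state, which gains a derivative.

Since $F'\ne0$, the analytic linearizing coordinate of Koenigs extends from $\bar x$ to all of $X$. One may therefore assume that $F(x)=\zeta x$, with $|\zeta|=\rho$. For small $b>0$, extend $Y^*$ analytically to $X^+=(1+3b)X$, and put $I=(1+2b)\zeta X\subset\operatorname{int}X$. Choose a Gevrey cutoff $\chi$, supported in $\operatorname{int}I$ and equal to 1 on $(1+b)\zeta X$. Choose also a nonzero $\mathbb R^N$-valued Gevrey function $\phi_1$ with compact support in $(\operatorname{int}X)\setminus I$.

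*Step 1: construction.* For $V$ near $V^*$ in $C^1(X^+)$ and $y\in I$, solve
$$f(x,u)=y,\qquad V_i(x)=g_i(x,u)+\beta_iV_i(y)\tag{5.3}$$
for $Z(y)=(x(y),u(y))$ near $(y/\zeta,\gamma^*(y/\zeta))$. In the unknowns $x$ and $v=u-\gamma^*(x)$, the Jacobian determinant is $\pm\zeta\det E\ne0$. So $V\mapsto Z$ is a $C^1$ map into $C^0(I)$. A variation $w$ of $V^*$ changes $v$ by $E^{-1}(w(y/\zeta)-\beta w(y))$, where $\beta=\operatorname{diag}(\beta_i)$.

Put $\psi_i=-\partial_{u_i}g_i/(\beta_i\partial_{u_i}f)$, and consider
$$V'=\chi\,\psi(Z)+(1-\chi)(V^{*\prime}+\phi)\quad\text{on }X^+ .\tag{5.4}$$
At $(V,\phi)=(V^*,0)$, its linearization in $V$ is
$$w\mapsto w'-\chi K(y)\big(w(y/\zeta)-\beta w(y)\big),$$
where $K(y)=-\operatorname{diag}(\beta_iB_i)^{-1}HE^{-1}$, evaluated at $y/\zeta$, is invertible. This operator is Fredholm from $C^1$ to $C^0$.

Let a vector measure $\pi$ annihilate its range and all functions $(1-\chi)\phi$ with $\phi$ polynomial. The support $\Sigma$ of $\pi$ lies in $\{\chi=1\}$. As distributions, $-\pi'+\beta K^\top\pi$ equals the image of $K^\top\pi$ under $y\mapsto y/\zeta$. Hence $\Sigma/\zeta\subset\Sigma$, which forces $\Sigma\subset\{0\}$. Also $\pi'$ is a measure, so $\pi$ has no atoms. Thus $\pi=0$.

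A finite-dimensional space of polynomials $\phi$ therefore makes the linearization onto. The implicit function theorem gives solutions of (5.4) with $\phi=\phi_0^{(\tau)}+\tau\phi_1$, where $\phi_0^{(\tau)}$ lies in that space. They tend to $(V^*,0)$ as $\tau\to0$. On $X\setminus I$, $(V-V^*)'=\phi_0^{(\tau)}+\tau\phi_1$. So the solutions are distinct on $X$, and nonanalytic there for $\tau\ne0$.

*Step 2: derivative bounds.* If $V$ is $C^k$, so is $Z$, and then $V$ is $C^{k+1}$ by (5.4). Thus both are smooth. With $P=V'$, differentiating (5.3) gives $Z'=\mathcal A(Z,P,P\circ x)$, with $\mathcal A$ analytic.

Fix $p\in(1/\rho,q)$, and use Euclidean norms with the weights of $\mathcal G_p$. For some $\eta>0$ and all small $\tau$, $\sup|x'|\le p-\eta$. Suppose that $\langle Z\rangle_s^{(d)}\le\eta s$, which is trivial for $d=1$. Then $[P]_s^{(d)}\le Cs$ by (5.4), and $[x]_{s/p}^{(d)}\le s$. Lemma 3.1 gives $[P\circ x]_{s/p}^{(d)}\le Cs$, and hence
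$$\langle Z\rangle_s^{(d+1)}\le s\,[Z']_{s/p}^{(d)}\le Cs^2\le\eta s$$
for a small $s$ independent of $d$ and $\tau$. So $Z$, $Z'$ and $V$ satisfy $\mathcal G_p$ bounds uniformly in $\tau$.

Let $G$ be the inverse of $y\mapsto x(y)$, restricted to $X$. From $G'=(1/x')\circ G$,
$$[G]_t^{(d+1)}\le t\,\|1/x'\|_{[G]_t^{(d)}} .$$
Induction gives $[G]_t\le Ct$ for small $t$. Hence $\gamma^{(\tau)}=u\circ G$ satisfies uniform $\mathcal G_p$ bounds, also in the original coordinate.

These policies converge uniformly to $\gamma^*$. The bounds then give convergence of every derivative and, since $p<q$, convergence in every norm of $\mathcal G_q$. The same holds for $V$.

Finally, $\chi=1$ on $G(X)$, so (5.3) and (5.4) imply (2.3). By Lemma 3.2 and its proof, $\gamma^{(\tau)}$ is an equilibrium with unique stage minimizers. The other conditions of Definition 2.1 hold by closeness to $\gamma^*$. For $\tau\ne0$ it is nonanalytic, since otherwise its value function would be analytic. □

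## 6. ILLUSTRATIVE EXAMPLES: LINEAR-QUADRATIC GAMES AND THE DYNAMIC FISH WAR

In the standard solvable models, (S2) reduces to a finite matrix test.

**Corollary 2.** In Theorem 1, suppose that $F$ and $E$ are affine, $H$ and the $B_i$ are constant, and (S1) holds. Then there is $k_0$ such that (S2) holds if and only if $T$ has spectral radius less than 1 on the polynomials of degree at most $k_0$.

*Proof.* By (2.4), $T$ does not increase polynomial degree. Let $Th=zh$ with $h\in\mathcal G_q$ and $|z|\ge1$, and let $w$ collect the value variations computed during the round. Then
$$(zH_{\rm low}+H_{\rm up})h=-(\beta_iB_i^\top\nabla w_i\circ F)_i .$$
By (S1), the inverse of the matrix on the left is $O(1/|z|)$. Therefore $w=\beta\,w\circ F+A_z(x)\,Dw\circ F$, where $A_z$ is affine in $x$ and bounded uniformly in $z$. It follows that
$$a_k(w)\le C(k+1)\lambda^k\big(a_k(w)+a_{k+1}(w)\big).$$
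For $k$ above some $k_0$ independent of $z$, the first term can be absorbed on the left. Iteration up to order $l$ gives $a_k(w)\le C_kC^l\,l!\,(q\lambda)^{l(l-1)/2}$, which tends to zero. So $w$ and $h$ are polynomials of degree at most $k_0$. □

The structural assumptions hold for every affine regular equilibrium of a linear-quadratic game.

Consider now the fish war of Levhari and Mirman (1980). Two countries with logarithmic utilities catch the shares $u_1,u_2$ of a stock $e^x$, and the remainder is raised to the power $\alpha\in(0,1)$. With $\sigma=1-u_1-u_2$,
$$f=\alpha(x+\log\sigma),\qquad g_i=-x-\log u_i,\qquad 0<\beta_i<1 .$$
Their equilibrium has constant shares, determined by $u_i^*=(1-\alpha\beta_i)(1-u_j^*)$. Let $X$ be any compact interval with the steady state in its interior. Let $\mathcal D$ be defined by a sufficiently small positive lower bound on $u_1,u_2,\sigma$.

With $b_i=\alpha\beta_i/(1-\alpha\beta_i)$,
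$$Q_i=-(1+b_i)x-\log u_i-b_i\log\sigma+\text{const}.$$
At the equilibrium $\sigma=b_iu_i^*$, and for $j\ne i$,
$$F'=\alpha,\qquad B_i=-\frac\alpha\sigma,\qquad e_{ij}=\frac{b_i}\sigma,\qquad H_{ii}=\frac{b_i(1+b_i)}{\sigma^2},\qquad H_{ij}=\frac{b_i}{\sigma^2}.$$
The equilibrium is regular and the players are coupled. The eigenvalues of $M$ are 0 and $(1-\alpha\beta_1)(1-\alpha\beta_2)<1$, so (S1) holds. Since $E$ is constant, $T-M$ lowers polynomial degree. Hence $T$ has no other eigenvalues on polynomials, and Corollary 2 gives (S2) for $q\alpha<1$.

Thus, for all values of $\alpha,\beta_1,\beta_2$, **the Levhari–Mirman equilibrium is stable in $\mathcal G_q$ if and only if $q<1/\alpha$.** For $q<1/\alpha$ it is locally unique, and Corollary 1 applies to all small perturbations of the utilities and the growth law in $\mathcal G_q$. For $q>1/\alpha$ it belongs to a continuum of equilibria, by Theorem 4.

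## 7. CONCLUSIONS

The stability theory of Li and Başar has been extended to regular stationary feedback equilibria of deterministic dynamic games. In the class $\mathcal G_q$ with $q\rho<1$, the linearized iteration is the static stage operator plus a compact term, and this yields an exact criterion for local stability. For coupled players, stability fails as soon as $q\rho\ge1$. In analytic games, regular equilibria below the threshold are analytic and generically determinate, and the scalar construction shows that this threshold is sharp.

The convergence results are local, and the steady state is assumed to attract the whole state space. Multiplicity with the sharp derivative bounds has been proved only for scalar states and controls, and only for $q\rho>1$. Whether a nonanalytic equilibrium can lie in $\mathcal G_{1/\rho}$ is left open, as are the cases of binding constraints and of closed loops with more complicated attractors.
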